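# Tuned Tiered Reward: Oracle-Efficient Learning from Ordered Tiers, and Which Reward Families Can Be Tuned

Claude

*Autonomous unpublished manuscript*

## Abstract

A reward designer can often say which states are better without knowing by how much. Tiered Reward (Zhou et al., 2022) turns such an ordering into fixed reward values and speeds up learning in experiments, but it has no guarantee on learning time. We show that the ordering yields such a guarantee when the values are tuned during training. Consider any episodic MDP with horizon $H$, $A$ actions and $k$ ordered tiers, and a finite policy class $\Pi$ with a weighted classification oracle. Our tuner uses $\mathrm{poly}(H,A,1/\varepsilon,\log k,\log|\Pi|)$ episodes, time and oracle calls, with no resets and no dependence on the number of states. It returns an $\varepsilon$-optimal policy if the optimal value is a nondecreasing function of the tier and $\Pi$ contains an optimal policy. For arbitrary tiers, it comes within $\varepsilon$ of every *certificate*: a choice of nondecreasing tier values that policies in $\Pi$ can sustain in expectation from every state. We then determine which other families of shaping rewards can be tuned to match their certificates. For families of at most exponential size, polynomially many episodes suffice if and only if a combinatorial parameter, the needle number, is polynomial. In particular, one ranking of the states is tractable, while a tunable sum of two rankings needs $\Omega(\min\{k,2^H\})$ episodes in the worst case.

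## 1 Introduction

A reward that pays only at the goal is easy to write and can take exponentially long to learn from. Designers therefore reward progress as well. What they know about progress is often ordinal: holding the key is better than not holding it, and an open door is better still.

Zhou et al. (2022) formalize this knowledge as a partition of the states into ordered *tiers*. They assign exponentially spaced rewards to the tiers, prove Pareto-optimality in goal–obstacle tasks, and observe fast learning. They close with two open problems. One is to prove that tiers make learning asymptotically faster. The other is to handle many tiers, where exponentially spaced values become numerically indistinguishable.

The difficulty comes from randomness. An ordering does not say whether a sure step to a middling tier beats a gamble between a high tier and a low one. The answer depends on the values of those tiers, which depend on similar choices later on. Learning a value for each tier is too slow when the ordering is fine, since a progress score with $b$ bits defines $2^b$ tiers. We therefore ask: *does an ordering of the states suffice for fast learning in stochastic environments, and which other kinds of partial knowledge do?*

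We study the loop that designers run by hand: propose a reward, train a short-sighted agent, see where it falls short, and revise. We make three contributions.

First, we define *certificates*, which measure what a set of tiers promises without assuming that the tiers are correct.

Second, we give a tuner that matches every nondecreasing certificate at a cost polynomial in the horizon and in $\log k$, given a classification oracle for a finite policy class (Theorem 5.1). Its tier values need only $O(\log(H/\varepsilon))$ bits each. When $k=2^H$, unordered tiers require $\Omega(2^H)$ episodes, so the ordering gives an exponential speedup.

Third, we characterize the reward families of at most exponential size whose certificates can be matched in polynomially many episodes (Corollary 6.2). This characterization concerns episodes, not computation.

The tuner is the same in every environment, but the values it produces depend on the environment and the time step. We make no claim about Q-learning or PPO run on fixed exponential values.

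## 2 Related Work

**Rewards that speed up learning:** Koenig and Simmons (1993) bound goal-finding time under step penalties by a polynomial in the number of states, in deterministic domains. Ng et al. (1999) introduce the potential-based form of shaping that we use. Sowerby et al. (2022) optimize rewards for a known environment, and Zhai et al. (2022) analyze subgoal rewards in deterministic MDPs. Gupta et al. (2022) obtain tabular gains from a shaping term that approximates the optimal value numerically. Zhang et al. (2024) select a shaping reward online from an explicit list, whereas our list is implicit and exponentially long.

**Ordinal information:** Chrestien et al. (2023) train heuristics to rank states for deterministic search. Maksyuta et al. (2026) and Yu (2026) train agents from ordinal progress signals and from comparisons. Our concern is the worst-case cost of finding a good policy from such information under stochastic dynamics.

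**Learning in large state spaces:** A policy class that contains the optimal policy does not suffice for efficient learning, even with resets (Krishnamurthy et al., 2025). Positive results assume low Bellman rank (Jiang et al., 2017), or coverability together with completeness or resets (Xie et al., 2023; Mhammedi et al., 2024), or linear values with resets and few actions (Weisz et al., 2021). We assume none of these. Nondecreasing functions of $k$ tiers also have linear dimension and eluder dimension of order $k$ (Russo and Van Roy, 2013; Li et al., 2022), so bounds in those parameters do not give $\log k$.

**Techniques we borrow:** Training one step at a time is forward training (Ross and Bagnell, 2010). Eliminating values by their average Bellman error follows Jiang et al. (2017). Our doubling of weights follows Littlestone (1988) and Clarkson (1995). The needle number is a one-sided relative of the star number (Hanneke and Yang, 2015; Foster et al., 2021). The lower bound adapts the hidden-leaf tree of Kearns et al. (2002). The new step is to lower rewards *further than the data justify*, and to show that any resulting error is confined to a small, known set of candidates.

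## 3 Problem Setting

The environment is an episodic MDP with $A\ge2$ actions and disjoint countable state sets $X_1,\dots,X_H$. An episode starts at a random $s_1\in X_1$. At step $h$, action $a_h$ produces a task reward $r_h\ge0$ and a next state $s_{h+1}\in X_{h+1}\cup\{\bot\}$. The symbol $\bot$ marks the end of the episode, which occurs after step $H$ at the latest. Each episode has total reward at most 1, and $J(\pi)$ denotes the expected total under $\pi$. The agent can only run episodes from the start.

The designer supplies a tier $\tau(s)\in[k]=\{1,\dots,k\}$ for each state, with $k\ge2$. For a function $f$ of tiers, we write $f(s)=f(\tau(s))$ and $f(\bot)=0$.

The agent has a finite class $\Pi$ of maps from states to actions. It accesses $\Pi$ through a *weighted classification oracle*: given triples $(s,a,c)$ with $c$ real, the oracle returns a $\pi\in\Pi$ maximizing $\sum c\,\mathbf 1\{\pi(s)=a\}$. The output policy may use different members of $\Pi$ in different states.

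**Definition 3.1.** Shaped reward: A *potential* is a sequence $\phi=(\phi_1,\dots,\phi_H)$ of functions from tiers to $[0,1]$, with $\phi_{H+1}=0$. Its shaped reward at step $h$ is
$$R^\phi_h=r_h+\phi_{h+1}(s_{h+1})-\phi_h(s_h),$$
and $R_h^\phi=0$ if the episode has already ended.

The shaped rewards telescope. For every policy,
$$J(\pi)=\mathbb E\,\phi_1(s_1)+\sum_{h=1}^H\mathbb E^\pi R^\phi_h. \tag{1}$$
A *myopic* agent maximizes the expected shaped reward of the current step alone.

## 4 Measuring Tiers with Certificates

Hand-made tiers are seldom exactly right, so we want a benchmark that makes sense for any tiers.

**Definition 4.1.** Certificate: A potential $\psi$ is an *$\eta$-certificate* if for each $h$ there is a $\pi\in\Pi$ with
$$\mathbb E[R^\psi_h\mid s_h=s,\ a_h=\pi(s)]\ge-\eta\qquad\text{for all }s\in X_h.$$
Its value is $\mathrm{val}(\psi)=\mathbb E\,\psi_1(s_1)$. It is *tiered* if every $\psi_h$ is nondecreasing.

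By (1), these policies together earn at least $\mathrm{val}(\psi)-H\eta$. The agent is told neither the certificate nor its policies. Here are three sources of tiered 0-certificates.

1. *Correct tiers.* Suppose each optimal value function $V^*_h$ is a nondecreasing function of the tier, and $\Pi$ contains a policy that is optimal from every state. Then $V^*$ is a certificate whose value is the optimal return.
2. *A reference policy.* The same holds for $V^\pi$, for any $\pi\in\Pi$ whose values are nondecreasing functions of the tier.
3. *An unknown schedule.* Suppose there are cutoffs $i_1,\dots,i_H$ and a policy in $\Pi$ that moves from tier at least $i_h$ at step $h$ to tier at least $i_{h+1}$ with probability at least $1-p$. Suppose it also collects reward 1 from tier at least $i_H$ at step $H$. Then $\psi_h(i)=(1-p)^{H-h}\mathbf 1\{i\ge i_h\}$ is a certificate. Here $V^*$ need not be monotone, or even a function of the tier.

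For uninformative tiers, the best certificate may have value near zero.

Even with correct tiers, fixed values can mislead a myopic agent. Let $H=2$ and $\theta\in[k-1]$. Step 2 has one state in each tier $i$, which pays $\mathbf 1\{i>\theta\}$. There are two equally likely start states, in tiers 1 and $k$. Both offer a fair gamble between tiers 1 and $k$. The first also offers a sure move to tier $\theta$, and the second a sure move to tier $\theta+1$.

A myopic agent strictly prefers the optimal action at both start states only if
$$\phi_2(\theta)<\tfrac12\big(\phi_2(1)+\phi_2(k)\big)<\phi_2(\theta+1).$$
A nondecreasing $\phi_2$ satisfies this for at most one $\theta$. For every other $\theta$, some myopic policy loses at least $1/4$. We therefore tune the values.

## 5 Tuned Tiered Reward

Fix an accuracy $\varepsilon\in(0,1)$ and a failure probability $\beta\in(0,1)$. Throughout this section,
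$$d=\lceil 10H/\varepsilon\rceil,\qquad \delta=1/d.$$

### 5.1 The Ordered Tiers Case

Let $D=Hd$. For each $h\in[H]$ and $j\in[d]$, the tuner keeps three objects:

- a *threshold* $t_{h,j}\in[k+1]$, its guess for the first tier worth $j\delta$ at step $h$;
- a weight vector $w_{h,j}$ on $[k+1]$, initially all ones;
- an interval $I_{h,j}$ of tiers that the threshold most recently skipped.

The thresholds define the nondecreasing potential
$$\phi_h(i)=\delta\cdot\max\{j:t_{h,j}\le i\},\qquad \max\emptyset=0.$$
*Band* $j$ at step $h$ is $B_{h,j}=\{s\in X_h:\phi_h(s)=j\delta\}$.

**Testing step $h$.** Run $n$ fresh episodes that follow the current rules $\hat\pi_1,\dots,\hat\pi_{h-1}$ and act uniformly at random at step $h$. (Appendix A specifies $n$.) For $j\in[d]$, let $\hat\Gamma(j,\pi)$ be the sample mean of
$$A\,\mathbf 1\{s_h\in B_{h,j},\ a_h=\pi(s_h)\}\,(R_h^\phi+3\delta). \tag{2}$$
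One oracle call per band maximizes $\hat\Gamma(j,\cdot)$. The new rule $\hat\pi_h$ uses the maximizer on each band, and any fixed action where $\phi_h=0$. Band $j$ *fails* if its maximum is below $-\delta^2$. The test *passes* if no band fails.

**The tuner.** Run $P=\lceil6D\ln(k+1)\rceil$ phases, carrying only the weights from one phase to the next.

1. Set every $t_{h,j}=1$ and every $I_{h,j}=\emptyset$. Set $h=1$.
2. While $h\le H$, test step $h$.
   - If the test passes, increase $h$ by one.
   - Otherwise, pick a failing band $j$ and let $t=t_{h,j}$. Let $t'>t$ be the least index such that $\{t+1,\dots,t'\}$ holds more than a $1/(2D)$ share of the total weight of $w_{h,j}$. If there is none, let $t'=k+1$. Set $t_{h,j}=t'$ and replace $I_{h,j}$ by $\{t+1,\dots,t'-1\}$. Then set $h=\max\{h-1,1\}$.
3. Save the policy $(\hat\pi_1,\dots,\hat\pi_H)$. For every $(h,j)$, double $w_{h,j}$ on $I_{h,j}$.

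Finally, evaluate each saved policy on $n$ episodes and return the one with the best average return.

**Theorem 5.1** (Fast learning from ordered tiers). *In every environment and for every tier map, with probability at least $1-\beta$, the returned policy satisfies*
$$J(\hat\pi)\ge\mathrm{val}(\psi)-\varepsilon\qquad\text{for every tiered $\delta$-certificate }\psi.$$
*The tuner uses*
$$\tilde O\big(AH^9\varepsilon^{-6}\,\log k\,\log(2|\Pi|/\beta)\big)$$
*episodes, where $\tilde O$ hides logarithms of $H$, $1/\varepsilon$ and $\log k$. Its running time and number of oracle calls are polynomial in $H$, $A$, $1/\varepsilon$, $\log k$ and $\log(|\Pi|/\beta)$.*

*In particular, $\hat\pi$ is $\varepsilon$-optimal if each $V_h^*$ is a nondecreasing function of the tier and $\Pi$ contains a policy that is optimal from every state.*

The proof is in Appendix A, and the idea is as follows. If the values at the next step are still optimistic, a failing band shows that the true threshold lies beyond $t$. Moving to $t+1$ would be safe, but could take $k$ moves. The tuner instead jumps over an interval, which ends the phase quickly and may destroy optimism. One overshoot can then cause arbitrarily large errors at all earlier steps.

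Now look at the *latest* step with an overshoot. All failures at that step were genuine, so only a threshold's final jump can be at fault. Hence either the phase has found a good policy, or some true threshold lies in its final interval $I_{h,j}$. The tuner never learns which case holds. It does not need to, because light intervals can contain a true threshold, and be doubled, in only $O(D\log k)$ phases.

The tuned values avoid the numerical problem of exponential spacing, since they are multiples of $\delta$ in $[0,1]$ whatever $k$ is. They also meet the defining inequality of Zhou et al. for small discounts. After merging tiers of equal value, consecutive values $r<r'\le0$ of $\phi_h-1$ satisfy $r<r'/(1-\gamma)$ for every $\gamma<\delta$, because $\gamma|r|<\delta\le r'-r$.

The theorem carries over to their discounted goal–obstacle tasks. Let $G_t$ and $O_t$ be the probabilities of having reached a goal and an obstacle by time $t$. Up to a positive affine map, the return of any three-tier Tiered Reward is
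$$U(\pi)=(1-\gamma)\sum_{t\ge0}\gamma^t\big(\lambda G_t-(1-\lambda)O_t\big) \tag{3}$$
for some $\lambda\in(0,1)$. One policy dominates another only if it has no smaller $G_t$ and no larger $O_t$ at every $t$.

**Corollary 5.2** (Near Pareto-optimality). *Suppose episodes start in background states, and these states are split into $k$ tiers so that the optimal value of (3) is a nondecreasing function of the tier. Suppose $\Pi$ contains a policy that is optimal from every state. Then, with probability at least $1-\beta$, the tuner finds a $2\varepsilon$-optimal policy for (3) using episodes, time and oracle calls polynomial in $1/(1-\gamma)$, $A$, $1/\varepsilon$, $\log k$ and $\log(|\Pi|/\beta)$. Any policy that dominates it improves $G_t$ or $O_t$ by at most*
$$\frac{2\varepsilon}{(1-\gamma)\gamma^t\min\{\lambda,1-\lambda\}}.$$

Appendix B derives (3) and proves the corollary.

### 5.2 Generalizing to Any Reward Family

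A designer may have a partial order, several progress measures, or a formula with free parameters. To cover these cases, let $\tau(s)$ take values in any set of *labels*, and let $F$ be a family of functions from labels to $[0,1]$. A certificate *from $F$* is one with every $\psi_h\in F$.

**Definition 5.3.** Needle number: For $\Delta\in(0,1]$, $\mathrm{nd}_\Delta(F)$ is the largest $m$ for which there are $f_1,\dots,f_m\in F$ and labels $x_1,\dots,x_m$ with
$$f_i(x_i)\ge f_j(x_i)+\Delta\qquad\text{for all }i\ne j.$$

Each function in such a set favors a label that none of the others favors as much. For nondecreasing functions on a total order,
$$\mathrm{nd}_\Delta\le1+1/\Delta, \tag{4}$$
regardless of the number of tiers. To see this, note that the labels must be distinct, and sort them. Then $f_{i+1}(x_{i+1})\ge f_i(x_{i+1})+\Delta\ge f_i(x_i)+\Delta$.

**Theorem 5.4** (Tuning a general family). *For every finite family $F$, there is an algorithm that uses*
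$$\mathrm{poly}\big(\mathrm{nd}_\delta(F),\ H,\ A,\ 1/\varepsilon,\ \log(|F||\Pi|/\beta)\big)$$
*episodes and, in every environment, with probability at least $1-\beta$, returns a policy with $J(\hat\pi)\ge\mathrm{val}(\psi)-\varepsilon$ for every $\delta$-certificate $\psi$ from $F$.*

Thus, when the needle number is small, it suffices that $F$ contains the optimal value functions and $\Pi$ contains a policy that is optimal from every state. No further assumption on the dynamics is needed.

The proof is in Appendix C. The tuner now proposes a high weighted quantile of the surviving candidates. Candidates that rise well above this quantile play the role of the skipped intervals, and the needle number bounds their total weight.

## 6 Limits of Tuning

### 6.1 The Needle Number Is Necessary

**Theorem 6.1** (Lower bound). *Let $\mathrm{nd}_\Delta(F)\ge m\ge2$ and $H\ge1$. There are a class $\Pi$ with $|\Pi|\le2^H$ and a set of goal–obstacle environments with three actions and horizon $H$, each having a 0-certificate $\psi$ from $F$, with the following property. Any algorithm that achieves $J(\hat\pi)\ge\mathrm{val}(\psi)-\Delta/4$ with probability at least $1/2$ in each of them needs a budget of at least*
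$$\tfrac1{16}\min\{\Delta m,\,2^H\}-4$$
*episodes. If the witnessing functions satisfy $f_i(x_i)=1$ and $f_j(x_i)=1-\Delta$ for all $j\ne i$, then $\psi=V^*$ and $\Pi$ contains a policy that is optimal from every state.*

The proof is in Appendix D. Call a sequence of families $F^{(b)}$ *tunable* if $\mathrm{poly}(b,H,A,1/\varepsilon,\log|\Pi|)$ episodes suffice, in every environment, to come within $\varepsilon$ of every 0-certificate from $F^{(b)}$ with probability at least $1/2$.

**Corollary 6.2** (Dichotomy). *Suppose $\log|F^{(b)}|\le\mathrm{poly}(b)$. Then the sequence is tunable if and only if $\mathrm{nd}_\Delta(F^{(b)})\le\mathrm{poly}(b,1/\Delta)$.*

*Proof.* Sufficiency is Theorem 5.4. For necessity, let $m=\mathrm{nd}_\Delta(F^{(b)})\ge2$. Since $m\le|F^{(b)}|$, the horizon $H=\lceil\log_2m\rceil$ is polynomial in $b$. Theorem 6.1 with $\varepsilon=\Delta/4$ gives $\Delta m/16-4\le\mathrm{poly}(b,1/\Delta)$. ∎

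### 6.2 Influence of More Rankings

We apply these results to three ways of extending a single ordering. For the upper bounds, round a 0-certificate down to multiples of $\delta$. This gives a $\delta$-certificate from a finite family.

**Partially ordered tiers.** Let $F$ be the monotone functions on a partial order of $k$ tiers whose largest antichain has size $W$. By Dilworth's theorem, the order splits into $W$ chains. Applying (4) to each chain gives $\mathrm{nd}_\Delta(F)\le W(1+1/\Delta)$, and the rounded family has at most $(k+1)^{Wd}$ members. So the number of episodes is polynomial in $W$ and $\log k$.

Conversely, take an antichain $x_1,\dots,x_W$ and $f_i(x)=\mathbf 1\{x\succeq x_i\}$. Theorem 6.1 with $\Delta=1$ gives a lower bound of $\Omega(\min\{W,2^H\})$. Unordered tiers are the case $W=k$, which proves the exponential speedup claimed in the introduction.

**The maximum of several rankings.** Suppose each state has $M$ ranks in $[k]$, and $F$ consists of the functions $\max_{\ell\le M}g_\ell(\tau_\ell(s))$ with each $g_\ell$ nondecreasing. In a set witnessing the needle number, group the indices $i$ by a coordinate that attains the maximum $f_i(x_i)$. Each group is a witnessing set for that single coordinate, so $\mathrm{nd}_\Delta(F)\le M(1+1/\Delta)$. The rounded family has at most $(k+1)^{Md}$ members. The number of episodes is polynomial in $M$ and $\log k$.

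**The sum of two rankings.** Now let $F$ consist of the functions $g_1(\tau_1(s))+g_2(\tau_2(s))$, with $g_1,g_2:[k]\to[0,\frac12]$ nondecreasing. Take
$$x_i=(i,\,k+1-i),\qquad f_i(y,z)=\tfrac12\mathbf 1\{y\ge i\}+\tfrac12\mathbf 1\{z\ge k+1-i\}.$$
Then $f_i(x_i)=1$ and $f_j(x_i)=\frac12$ for $j\ne i$. Finding a $\frac18$-optimal policy takes $\Omega(\min\{k,2^H\})$ episodes in the worst case, even when $V^*$ has exactly this additive form.

## 7 Conclusion

An ordering of states that agrees with the optimal values, together with a finite policy class containing an optimal policy, suffices for oracle-efficient learning in stochastic environments of any size. The cost is logarithmic in the number of tiers. Imperfect tiers still deliver whatever they certify. Among families of at most exponential size, the needle number decides which ones admit the same guarantee on episodes.

We have not optimized the exponents, and the bounds are too large to guide practice directly. Natural next questions are whether the rewards can be made independent of the time step, and whether a policy-gradient learner can replace the classification oracle.

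## Appendix A: Proof of Theorem 5.1

We begin with the standard doubling argument.

**Lemma A.1.** *Take $M$ weight vectors, each with at most $N\ge2$ entries, all initially 1. Mark one entry in each vector. In each of $P$ phases, double a subset of each vector that holds at most a $1/(2M)$ share of its weight. If every phase doubles some marked entry, then $P<6M\ln N$.*

*Proof.* The product of the marked weights is at least $2^P$. The product of the totals is at most $N^M(1+\frac1{2M})^{MP}\le N^Me^{P/2}$. Hence $P(\ln2-\frac12)\le M\ln N$, and $\ln2-\frac12>\frac16$. ∎

**Step 1: each phase is short.** A failing band is nonempty, so its threshold is at most $k$. Within a phase, the intervals $(t,t']$ crossed by one threshold are disjoint. Each holds more than a $1/(2D)$ share of the weight, except possibly a last one ending at $k+1$. So each threshold moves at most $2D$ times, and a phase has at most $2D^2$ failed tests.

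A pass increases $h$ by one and a failure decreases it by at most one. A phase therefore has at most $H+4D^2\le5D^2$ tests.

The test of step $g$ depends only on $\hat\pi_1,\dots,\hat\pi_{g-1}$, $\phi_g$ and $\phi_{g+1}$. A failure at step $h$ changes $\phi_h$, which leaves the tests of steps $g\le h-2$ valid. The tuner resumes at step $\max\{h-1,1\}$. Consequently, at the end of a phase, the last test of every step passed with the final potential and the final preceding rules.

**Step 2: all estimates are accurate.** Let $T=5D^2P$, which bounds the total number of tests. Set
$$L=\ln(4Td|\Pi|/\beta),\qquad n=\lceil5ALd^3\rceil.$$
Condition on the history before a test of step $h$. Let $p_j=\Pr(s_h\in B_{h,j})$. The variable (2) has mean
$$\Gamma(j,\pi)=\mathbb E\Big[\mathbf 1\{s_h\in B_{h,j}\}\;\mathbb E[R_h^\phi+3\delta\mid s_h,\ a_h=\pi(s_h)]\Big].$$
Since $\delta\le0.1$, we have $R_h^\phi+3\delta\in[-1,2.3]$. So (2) has second moment at most $9Ap_j$ and lies within $4A$ of its mean. By Bernstein's inequality, with probability at least $1-2e^{-L}$,
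$$|\hat\Gamma(j,\pi)-\Gamma(j,\pi)|\le\sqrt{\frac{18Ap_jL}{n}}+\frac{8AL}{3n}\le\delta p_j+\frac{5AL}{\delta n}\le\delta p_j+\delta^2. \tag{5}$$
The middle step bounds the square root by $\delta p_j+4.5AL/(\delta n)$.

By Hoeffding's inequality, each final evaluation is accurate to within $\delta$ with probability at least $1-2e^{-L}$. There are at most $Td|\Pi|+P\le2Td|\Pi|$ estimates in all. So all are accurate with probability at least $1-\beta$, which we assume from now on. This event does not depend on a certificate.

**Step 3: a saved policy nearly earns its potential.** If the test of step $h$ passes, (5) shows that the policy chosen on band $j$ has $\Gamma\ge-\delta p_j-2\delta^2$. The sum over the $d$ bands is at least $-3\delta$. Where $\phi_h=0$, the shaped reward is nonnegative. Removing the added $3\delta$ gives $\mathbb E R_h^\phi\ge-6\delta$.

By Step 1 and (1), the saved policy $\pi$ and final potential $\phi$ of each phase satisfy
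$$J(\pi)\ge\mathbb E\,\phi_1(s_1)-6H\delta. \tag{6}$$

**Step 4: what a failure proves.** Fix a tiered $\delta$-certificate $\psi$, and let $\bar\psi=\delta\lfloor\psi/\delta\rfloor$. Then $\bar\psi$ is a tiered $2\delta$-certificate with $\mathrm{val}(\bar\psi)\ge\mathrm{val}(\psi)-\delta$. Let $\theta_{h,j}$ be the least tier $i$ with $\bar\psi_h(i)\ge j\delta$, or $k+1$ if there is none.

*Claim: if band $j$ fails at step $h$ while $\bar\psi_{h+1}\le\phi_{h+1}$, then $\theta_{h,j}>t_{h,j}$.*

Suppose instead that $\theta_{h,j}\le t_{h,j}$. Every state in the band has tier at least $t_{h,j}$, so $\bar\psi_h\ge j\delta=\phi_h$ on the band. Hence $R_h^\phi\ge R_h^{\bar\psi}$ there. The certificate's policy $\pi$ for step $h$ thus has $\Gamma(j,\pi)\ge\delta p_j$. By (5), $\hat\Gamma(j,\pi)\ge-\delta^2$, so the band does not fail. This proves the claim.

**Step 5: errors lie in the skipped intervals.** Call a phase *clean* if, at its end, $\theta_{h,j}\notin I_{h,j}$ for all $h$ and $j$. We show by downward induction on $h$ that $\bar\psi_h\le\phi_h$ throughout a clean phase. This is trivial for $H+1$.

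Assume it for $h+1$, and fix $j$. If $t_{h,j}$ never moved, it equals $1\le\theta_{h,j}$. Otherwise, let its last move be from $t$ to $t'$. The claim gives $\theta_{h,j}>t$. Cleanliness excludes $\{t+1,\dots,t'-1\}$, so $\theta_{h,j}\ge t'$. Thresholds only increase, so $t_{h,j}\le\theta_{h,j}$ throughout the phase.

Now if $\bar\psi_h(i)=j\delta>0$, then $i\ge\theta_{h,j}\ge t_{h,j}$, so $\phi_h(i)\ge j\delta$. This completes the induction.

**Step 6: some phase is clean.** By construction, each $I_{h,j}$ holds at most a $1/(2D)$ share of $w_{h,j}$. Mark the entries $\theta_{h,j}$. Every phase that is not clean doubles a marked entry. Lemma A.1 with $M=D$ and $N=k+1$ shows that some phase is clean.

By (6) and Step 5, its saved policy earns at least $\mathrm{val}(\psi)-\delta-6H\delta$. The final selection loses at most $2\delta$. The total loss is at most $9H\delta\le\varepsilon$.

**Step 7: cost.** The number of episodes is at most $(T+P)n=O(AH^3d^6L\log k)$, which is the stated bound. There are at most $Td$ oracle calls.

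Each weight vector is constant on at most $2P+1$ intervals, with integer values at most $2^P$. We store it in that form. Interval weights, and hence $t'$ by binary search, can then be computed in time polynomial in $P$ and $\log k$. ∎

## Appendix B: Proof of Corollary 5.2

Let $b=r_{\rm back}/(1-\gamma)$. A three-tier Tiered Reward satisfies $r_{\rm obs}<b<r_{\rm goal}$. A trajectory that ends at time $t$ with terminal reward $r$ has return $b+\gamma^t(r-b)$, and one that never ends has return $b$. Subtract $b$, divide by $r_{\rm goal}-r_{\rm obs}$, and sum by parts, as in Zhou et al. (2022). This gives (3) with $\lambda=(r_{\rm goal}-b)/(r_{\rm goal}-r_{\rm obs})$.

Choose the least $H\ge1$ with $\gamma^H\le\delta=1/\lceil10H/\varepsilon\rceil$. Then $H=O\big(\frac1{1-\gamma}\log\frac2{\varepsilon(1-\gamma)}\big)$. Index the states by the step, stop after $H$ transitions, and pay only at the end of the episode:

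- $1-\lambda+\lambda\gamma^h$ for entering a goal at step $h$;
- $(1-\lambda)(1-\gamma^h)$ for entering an obstacle at step $h$;
- $1-\lambda$ if time runs out.

These payments lie in $[0,1]$. However a policy is continued after step $H$, we have $|J-(1-\lambda)-U|\le\gamma^H$.

Let $U^*(s)\in[\lambda-1,\lambda]$ be the optimal value of (3) from $s$. By the Bellman equation, the potential $\psi_h(s)=1-\lambda+\gamma^{h-1}U^*(s)$ gives the optimal policy expected shaped reward zero for $h<H$, and at least $-\gamma^H$ for $h=H$. So $\psi$ is a tiered $\delta$-certificate. Theorem 5.1 gives $U(\hat\pi)\ge\sup_\pi U(\pi)-\varepsilon-\delta$, and $\delta\le\varepsilon$.

If $\pi$ dominates $\hat\pi$, every goal term and every obstacle term of $U(\pi)-U(\hat\pi)$ in (3) is nonnegative. Each is therefore at most $2\varepsilon$. ∎

## Appendix C: Proof of Theorem 5.4

Let $m=\mathrm{nd}_\delta(F)\ge1$, and set
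$$q=\frac1{4mH},\qquad\alpha=\frac{q\delta^2}{8},\qquad P=\lceil6H\ln(|F|+1)\rceil.$$
Keep one weight vector on $F$ for each step, initially all ones. Let $w_h$ denote its normalization to total weight 1.

Within a phase, keep a set $F_h\subseteq F$ of surviving candidates. Define $\phi_h(x)$ as the largest $v\in[0,1]$ with $w_h\{f\in F_h:f(x)\ge v\}>q$, or 0 if there is none. Three facts follow from the definition.

- (a) If $\phi_h(x)>0$, then $w_h\{f\in F_h:f(x)\ge\phi_h(x)\}>q$.
- (b) For every $x$, $w_h\{f\in F_h:f(x)>\phi_h(x)\}\le q$.
- (c) Removing candidates from $F_h$ cannot increase $\phi_h$.

Call $f\in F_h$ an *outlier* if $f(x)\ge\phi_h(x)+\delta$ for some label $x$.

**Lemma C.1.** *The outliers have total weight at most $2mq=1/(2H)$.*

*Proof.* Write $w=w_h$. For each outlier $f$, choose a label $x_f$ that witnesses this, and let
$$N(f)=\{g\in F_h:g(x_f)>\phi_h(x_f)\}.$$
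Then $f\in N(f)$, and $w(N(f))\le q$ by (b). Say that outliers $f$ and $g$ *clash* if $g\in N(f)$ or $f\in N(g)$.

For any nonempty set $Y$ of outliers,
$$\sum_{f\in Y}w(f)\,w\{g\in Y:f\in N(g)\}=\sum_{g\in Y}w(g)\,w(N(g)\cap Y)\le q\,w(Y).$$
So some $f\in Y$ clashes with members of $Y$ of total weight at most $2q$, itself included.

Starting from all outliers, repeatedly select such an $f$ and delete everything that clashes with it. Any two selected functions $f\ne g$ satisfy $g(x_f)\le\phi_h(x_f)\le f(x_f)-\delta$. Hence at most $m$ functions are selected, and each selection deletes weight at most $2q$. ∎

**The test of step $h$.** Let $\mu$ be the law of $s_h$ under the current preceding rules. Let $C_f=\{s\in X_h:f(s)\ge\phi_h(s)\}$. Start with the uncovered set $Z=\{s\in X_h:\phi_h(s)>0\}$, and repeat the following.

1. Draw a fresh batch of $n$ episodes, acting uniformly at step $h$. Let $\hat\mu$ be the empirical law of $s_h$. Let $\hat\Gamma(f,\pi)$ be the sample mean of
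$$A\,\mathbf 1\{s_h\in Z\cap C_f,\ a_h=\pi(s_h)\}\,(R_h^\phi+2\delta),$$
and let $\Gamma(f,\pi)$ be its expectation.
2. If $\hat\mu(Z)\le\delta$, the test *passes*. Use a fixed action on all unassigned states.
3. Otherwise, let $K=\{f\in F_h:\hat\mu(Z\cap C_f)\ge q\delta/2\}$. If some $f\in K$ and $\pi\in\Pi$ have $\hat\Gamma(f,\pi)\ge-\alpha$, assign $\pi$ to the cell $Z\cap C_f$, remove this cell from $Z$, and return to 1.
4. If there is no such pair, the test *fails*. Remove $K$ from $F_h$.

Whenever $K$ is formed, (a) gives
$$q\,\hat\mu(Z)<\sum_{f\in F_h}w_h(f)\,\hat\mu(Z\cap C_f)\le w_h(K)\,\hat\mu(Z)+q\delta/2.$$
Since $\hat\mu(Z)>\delta$, it follows that $w_h(K)>q/2$.

**The algorithm.** Run $P$ phases. Each starts with every $F_h=F$ and with $h=1$. It moves forward after a pass and back after a failure, as in Section 5.1. When $h$ reaches $H+1$, it saves the policy and doubles the weights of the current outliers at every step. At the end, evaluate each saved policy on $n$ episodes and return the best.

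**Cost and accuracy.** Each failure removes weight more than $q/2$. So a phase has at most $2H/q=8mH^2$ failures and at most $17mH^2$ tests.

Suppose the estimates of $\mu(Z)$, $\mu(Z\cap C_f)$ and $\Gamma(f,\pi)$ are all accurate to within $\alpha$. Then every assigned cell has probability at least $q\delta/2-\alpha\ge q\delta/4$. The cells are disjoint, so a test uses at most $1+4/(q\delta)$ batches. If a test would exceed this limit, stop and return any policy.

The total number of batches is then at most $B=17mH^2P\,(1+4/(q\delta))$. Each batch has at most $3|F||\Pi|$ estimates, and each estimate averages variables of absolute value at most $3A$. Take
$$n=\big\lceil18A^2\alpha^{-2}\ln(8B|F||\Pi|/\beta)\big\rceil.$$
By Hoeffding's inequality and a union bound, all these estimates and the $P$ final evaluations are accurate to within $\alpha$ with probability at least $1-\beta$. Assume this event. The total of at most $(B+P)n$ episodes is polynomial in the stated parameters.

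**Saved policies.** In a passing test, each of the at most $4/(q\delta)$ cells has $\Gamma\ge-2\alpha$. Their sum is at least $-\delta$. Removing the added $2\delta$ costs at most $2\delta$. The remaining set $Z$ has probability at most $2\delta$, and the shaped reward is always at least $-1$. Where $\phi_h=0$, it is nonnegative.

Hence $\mathbb E R_h^\phi\ge-5\delta$. The backtracking argument of Appendix A, Step 1, applies unchanged. By (1), each saved policy earns at least $\mathbb E\,\phi_1(s_1)-5H\delta$, where $\phi$ is the final potential of its phase.

**Clean phases.** Fix a $\delta$-certificate $\psi$ from $F$. Call a phase *clean* if, for every $h$, $\psi_h$ is not an outlier of step $h$ when the phase ends. By Lemma C.1 and Lemma A.1 with $M=H$ and $N=|F|+1$, some phase is clean.

We show by downward induction that $\psi_h\le\phi_h+\delta$ throughout that phase. This is trivial for $H+1$, so assume it for $h+1$. On $C_{\psi_h}$ we then have $R_h^\phi\ge R_h^\psi-\delta$. So the certificate's policy $\pi$ for step $h$ has $\Gamma(\psi_h,\pi)\ge0$, and hence $\hat\Gamma(\psi_h,\pi)\ge-\alpha$, in every batch at step $h$.

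A test therefore cannot fail with $\psi_h\in K$, and $\psi_h$ survives the phase. It is not an outlier at the end, so $\psi_h\le\phi_h+\delta$ at the end. By (c), the same holds throughout the phase.

The policy saved in this phase earns at least $\mathrm{val}(\psi)-\delta-5H\delta$. The final selection loses at most $2\alpha\le2\delta$. The total loss is at most $8H\delta\le\varepsilon$. ∎

## Appendix D: Proof of Theorem 6.1

Take functions $f_1,\dots,f_m$ and labels $x_1,\dots,x_m$ as in Definition 5.3. The numbers $c_i=f_i(x_i)$ lie in $[\Delta,1]$, which is covered by at most $2/\Delta$ intervals of length $\Delta/2$. So some $m'\ge\Delta m/2$ of them lie in one interval $[c,c+\Delta/2]$. Keep only these indices.

**The environments.** Take a complete binary tree with $\ell$ levels, where $\ell\le H$ is largest subject to $2^\ell-1\le m'$. Its number of leaves is
$$M=2^{\ell-1}\ge\tfrac18\min\{\Delta m,\,2^H\}.$$
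Give the nodes distinct indices, level by level from the root, in nondecreasing order of $c_i$. Node $i$ has label $x_i$.

Episodes start at the root. The actions are *left*, *right* and *stop*, and at a leaf every action stops. Moving pays nothing. Stopping at node $i$ reaches the goal, with reward 1, with probability $c_i-\Delta$. Otherwise it reaches an obstacle, with reward 0.

There is one environment for each leaf $z$, in which the goal probability at $z$ is raised to $c_z$. Let $\pi_z$ follow the path to $z$ and stop at every node off that path. Let $\Pi$ consist of these $M$ policies.

**The certificate.** In environment $z$, let $\psi_h=f_i$, where $i$ is the node at level $h$ on the path to $z$. For $h>\ell$, choose $\psi_h\in F$ arbitrarily. We check that $\pi_z$ has nonnegative expected shaped reward at every node.

- At an internal node $i$ of the path, it moves to a child $i'$ and receives $c_{i'}-c_i\ge0$.
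- At $z$, it receives $c_z-c_z=0$.
- At a node $j$ off the path, on the same level as the path node $i$, it receives $c_j-\Delta-f_i(x_j)\ge0$.

So $\psi$ is a 0-certificate from $F$ with $\mathrm{val}(\psi)\ge c$.

In the special case of the theorem, $\psi$ equals 1 on the path and $1-\Delta$ off it. These are the optimal values, and $\pi_z$ attains them from every node.

**The bound.** A policy that reaches $z$ with probability $p$ earns at most $c-\Delta/2+p\Delta$. To earn $\mathrm{val}(\psi)-\Delta/4$, it needs $p\ge1/4$. A policy's probabilities of reaching the leaves are the same in all these environments, so at most four leaves meet this condition.

Consider an algorithm with a budget of $N$ episodes. Fix its random bits and the uniform random numbers that decide the outcome of each stop. Run it in the environment with no raised leaf. It visits at most $N$ leaves and returns some policy. For every unvisited leaf $z$, its run in environment $z$ is identical. It therefore succeeds for at most $N+4$ choices of $z$.

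Averaging over the fixed randomness, some environment has success probability at most $(N+4)/M$. Success probability $1/2$ in every environment thus requires
$$N\ge M/2-4\ge\tfrac1{16}\min\{\Delta m,\,2^H\}-4.\qquad∎$$
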